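# Almost everywhere convergence of discrete gradients for differential equations with intersecting friction-type discontinuities

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider optimization over finitely many parameters of differential equations whose right-hand side jumps across finitely many, possibly intersecting, surfaces. We assume that the surfaces can locally be straightened simultaneously, and that the jumps are nonzero, dissipative and normal to the surfaces in some Riemannian metric. Nothing is assumed about the trajectories: they may stick, graze, meet several surfaces at once, or switch infinitely often. For two discretizations we prove that the computed gradients converge to the true gradient at almost every parameter, and that the set of all their limits is a conservative gradient. The first is the explicit Euler method for an equation smoothed at scale $\sigma$, with step size $o(\sigma)$. Stewart and Anitescu proved convergence for one surface and nondegenerate trajectories, and needed step size $o(\sigma^2)$ when the trajectory sticks. The second is the implicit Euler method on independent, uniformly distributed nodes in short fixed time intervals. Here the expected gradient converges with no relation between step size and smoothing, and even without smoothing. Both results follow from one identity, which shows that the only obstruction to convergence is a jump of the Hamiltonian.

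**Mathematics Subject Classification** Primary: 49Q12; Secondary: 34A36 · 49M25 · 49J52

## 1 Introduction

Consider a mechanism with coordinates $q$ and velocities $v$ that rubs against its surroundings at several places. If the normal loads are given, Coulomb's law leads to

$$\dot q=v,\qquad M(q)\dot v\in k(q,v,u)-\sum_{i=1}^m\mu_i(q,v)\,d_i(q)\,\operatorname{Sgn}(d_i(q)\cdot v).\tag{1}$$

Here $\operatorname{Sgn}$ is the sign function, with $\operatorname{Sgn}(0)=[-1,1]$. The control $u$ depends on finitely many parameters $p$, and we wish to minimize a cost $J(p)$. The simplest approach is to discretize (1), differentiate the result, and pass the derivative to an optimizer.

Stewart and Anitescu [14] showed that this approach produces errors that persist as the step size $h$ tends to zero. They also proposed a remedy: smooth the discontinuity at a scale $\sigma$ and use the explicit Euler method. For a single surface they proved convergence of the gradients if the trajectory crosses transversally and $h=o(\sigma)$, or if it is strictly trapped and $h=o(\sigma^2)$. They expected $h=o(\sigma)$ to suffice in both cases, and asked what the limits of discrete stationary points satisfy.

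Much of the later work keeps some hypothesis on the switching pattern. Burden et al. [4] prove piecewise differentiability of flows that cross several surfaces transversally. Nurkanović et al. [12] obtain convergent sensitivities by locating the switches within the discretization, assuming finitely many switches and strict complementarity. The survey [13] records the restriction of the usual jump formulas to isolated transversal events. Such hypotheses are hard to check in advance. Nor do they follow from genericity in an evident way, since sticking can carry an open set of initial values into a degenerate configuration.

Less is known without them. For one-sided Lipschitz fields, Lions and Seeger [10] prove weak convergence of regularized Jacobian determinants, and strong convergence in one dimension. Brokate and Christof [3] show that polyhedral sweeping processes can fail to be directionally differentiable. Marx and Pauwels [11] justify the adjoint method for nonsmooth vector fields in the sense of conservative gradients [2], but their fields are Lipschitz.

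We use the following notion. In it, $\partial$ is Clarke's generalized gradient [5], which is the ordinary gradient for $C^1$ functions.

**Definition 1** Let $J_\nu$ be uniformly Lipschitz functions on an open ball $P$. Let $D(p)$ be the set of accumulation points of sequences $d_\nu\in\partial J_\nu(p_\nu)$ with $p_\nu\to p$. The sequence is *gradient consistent* with a Lipschitz function $J$ if, for every Lipschitz curve $\gamma:[0,1]\to P$ and almost every $s$,

$$d\cdot\gamma'(s)=(J\circ\gamma)'(s)\qquad\text{for all }d\in D(\gamma(s)).\tag{2}$$

The map $D$ is bounded and has nonempty values and a closed graph, so (2) says that it is a conservative gradient of $J$. Applying (2) to coordinate lines and using Fubini's theorem gives $D(p)=\{\nabla J(p)\}$ for almost every $p$.

Our results hold under Assumption A of Sect. 3, which concerns only the vector field. It covers (1) when the loads $\mu_i$ are positive and the $d_i$ are constant or come from independent contacts.

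1. The smoothed explicit Euler method is gradient consistent if $\sigma\to0$ and $h=o(\sigma)$ (Theorem 1). The condition $h=O(\sigma)$ is not enough.
2. The expected cost of the implicit Euler method, on uniformly distributed random nodes in short fixed stages, is gradient consistent whenever the number of nodes grows and $\sigma\to0$, including $\sigma=0$ (Theorem 2). Unlike randomized smoothing [15], this method does not perturb the parameters.
3. For both methods, limits of stationary points lie in a closed set that contains all local minimizers of $J$, and $J$ is constant along every Lipschitz curve in that set (Corollary 1).

Constancy of the Hamiltonian was used in [14, Sect. 5.2] to determine the jump of the adjoint at one transversal crossing. We show that for almost every parameter it suffices to determine the gradient, however complicated the switching is.

### 1.1 Organization of the paper

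Section 2 treats a scalar example. In Sect. 3 we state the model and describe its exact sensitivities. In Sect. 4 we study limits of discrete adjoints and derive the basic identity. Sections 5 and 6 contain the convergence theorems.

### 1.2 Notation

Vectors are columns and $\nabla$ denotes the Jacobian, so the gradient of a scalar function is a row. The letter $C$ denotes constants that do not depend on $\sigma$, the grid, or the initial value in a given bounded set. For a function $v$ of bounded variation (BV), $v^\pm$ are its one-sided limits, $[v]=v^+-v^-$, and $\dot v$ is its almost everywhere derivative.

We often use the fact that the derivative of a Lipschitz function vanishes almost everywhere on its zero set. The same holds for the density of the absolutely continuous part of the derivative of a BV function [1, Proposition 3.92].

## 2 A scalar example

Consider the inclusion $\dot x\in1+\alpha-\operatorname{Sgn}(x)$ from [14], with $\alpha>0$, $x(0)=p\in(-1,0)$ and $J(p)=x(1)$. The velocity drops from $2+\alpha$ to $\alpha$ at the crossing, and $J'(p)=\alpha/(2+\alpha)$.

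Suppose that the smoothing changes $\operatorname{Sgn}$ only on $[-\sigma,\sigma]$, and use explicit Euler steps of length $h=\kappa\sigma$ with $\kappa$ fixed. Choose $\alpha$ so that $\kappa(2+\alpha)>2$. A fixed positive fraction of the initial values then step over the whole layer, and their computed derivative is $1$. So convergence fails on a set of positive measure.

Now use the implicit Euler method without smoothing. Suppose that the exact crossing occurs at the fraction $\vartheta$ of a step. If $\vartheta>\alpha/(2+\alpha)$, that step lands on zero and the computed derivative is $0$. If $\vartheta<\alpha/(2+\alpha)$, it is $1$. Both values are wrong, but for uniformly distributed $\vartheta$ their mean is exactly $\alpha/(2+\alpha)$.

The correct value is the only one for which the Hamiltonian $\lambda\dot x$, where $\lambda$ is the adjoint, is the same on both sides of the crossing. This is the feature that generalizes.

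## 3 The model differential inclusion

Consider

$$\dot x\in F(x):=f(x)-\sum_{i=1}^m b_i(x)\operatorname{Sgn}(\psi_i(x)),\qquad x(0)=p\in P\subset\mathbb R^n,\tag{3}$$

and let $J(p)=g(x(T))$. We assume that $f,b_i,\psi_i$ are $C^2$, that $f$ and $b_i$ are bounded, and that $g$ is $C^1$. Parameters, time and running costs can be appended to the state.

To admit piecewise smooth controls, we allow $f,b_i,\psi_i$ to change at finitely many fixed times. These divide the horizon into *stages*, and all hypotheses are imposed on each stage. Sections 3 and 4 concern one stage, written $[0,T]$.

Put $I(x)=\{i:\psi_i(x)=0\}$. A vector $v$ is *tangent* at $x$ if $\nabla\psi_i(x)v=0$ for all $i\in I(x)$. A *multiplier* is a vector $y$ with $y_i\in\operatorname{Sgn}(\psi_i(x))$ and $\dot x=f-\sum y_ib_i$. It need not be unique.

**Assumption A** Near each point $\bar x$ there are a $C^2$ change of coordinates $\Psi$, vectors $a_i\ne0$, $C^1$ functions $\mu_i>0$, and a $C^1$ field $G$ of symmetric positive definite matrices, such that

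$$\psi_i=a_i\cdot\Psi,\qquad \nabla\Psi\,b_i=\mu_iGa_i\qquad(i\in I(\bar x)).$$

The $a_i$ may be linearly dependent. The assumption holds if locally $\psi_i=c_i\cdot\eta+\text{const}$ and $b_i=\mu_iBc_i$, where $c_i\neq0$, $\eta$ is $C^2$, $B$ and $\mu_i>0$ are $C^1$, and $W=\nabla\eta\,B$ is symmetric positive definite. To see this, complete $\eta-\eta(\bar x)$ to coordinates by functions $\zeta$, put $V=\nabla\zeta\,B$, and take

$$a_i=\begin{pmatrix}c_i\\0\end{pmatrix},\qquad G=\begin{pmatrix}W&V^T\\V&VW^{-1}V^T+\mathrm{Id}\end{pmatrix}.$$

This criterion covers two main examples.

- A single surface, with fields $f_1$ on $\psi<0$ and $f_2$ on $\psi>0$, provided that $\nabla\psi\,(f_1-f_2)>0$ on the surface. This includes the model of [14] when $f_1\ne f_2$ on the surface, and the racing car dynamics of that paper.
- System (1) with $\mu_i>0$ and $d_i=\Gamma(q)c_i$, where $\Gamma(q)$ has full column rank. Here $\eta=\Gamma^Tv$ and $W=\Gamma^TM^{-1}\Gamma$. This includes independent contacts with centrally symmetric polygonal friction laws, and any number of constant directions $d_i$.

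### 3.1 Smoothing

Fix a nondecreasing $C^2$ function $\varphi$ with $\varphi(\pm\infty)=\pm1$. Assume that $\varphi'>0$ wherever $|\varphi|<1$, that $\varphi''$ is integrable, and that $u\varphi'(u)\to0$ as $|u|\to\infty$. Both $\tanh$ and the rescaled integral of the bump function in [14] qualify. For $0<\sigma\le1$ put

$$F_\sigma=f-\sum_i b_i\,\varphi(\psi_i/\sigma),$$

and put $F_0=F$. With $y_i=\varphi(\psi_i/\sigma)$ and $\alpha_i=\varphi'(\psi_i/\sigma)/\sigma$ we have

$$\nabla F_\sigma=A(x,y)-\sum_i\alpha_ib_i\nabla\psi_i,\qquad A(x,y):=\nabla f(x)-\sum_iy_i\nabla b_i(x).\tag{4}$$

Where $|\psi_i|$ is bounded away from zero, $\alpha_i$ is bounded and tends to zero uniformly as $\sigma\to0$.

### 3.2 Consequences of Assumption A

Our stability estimates use a seminorm that decreases at a definite rate along every friction direction. Related constructions occur for polyhedral Skorokhod problems [6,9]. The bound on the length of products of projections used below is a special case of a theorem of Güntürk and Thao [7]. We include a proof.

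**Lemma 1** *Let $a_i$ be finitely many nonzero vectors and let $\bar G$ be symmetric positive definite. There are $\varepsilon>0$ and a seminorm $L$ with $L(v)\le C\sum_i|a_i\cdot v|$ such that*

$$(\omega\cdot d)\operatorname{sign}(a_i\cdot v)\ge1\tag{5}$$

*whenever $a_i\cdot v\ne0$, $\omega\in\partial L(v)$ and $|d-\bar Ga_i|\le\varepsilon$.*

*Proof* By a linear change of variables and rescaling, we may take $\bar G=\mathrm{Id}$ and $|a_i|=1$. Let $\Pi_i$ be the orthogonal projection onto $a_i^\perp$. A *run* from $v$ is a finite sequence $v_0=v$, $v_{j+1}=\Pi_{i_j}v_j$. Let $L_0(v)$ be the supremum of the lengths $\sum|v_{j+1}-v_j|$ of all such runs.

Let $E$ be the span of the $a_i$ and $P_E$ the orthogonal projection onto it. We claim that $L_0(v)\le C|P_Ev|$, and argue by induction on $\dim E$. We may assume $v\in E$. Cut a run into consecutive blocks, ending each block as soon as the normals used in it span $E$. Only the last block can be incomplete. By induction, a block starting at $v$ has length at most $C|v|$.

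Suppose that a complete block leads from $v$ to $v'$. Then $\delta^2=|v|^2-|v'|^2$ is the sum of the squares of its step lengths. Let $E_j$ be the span of the first $j$ independent normals used. Let $a$ be the next one, first applied at $v''$. By induction,

$$|a\cdot v|\le|a\cdot v''|+|v''-v|\le\delta+C|P_{E_j}v|.$$

Hence $|P_{E_{j+1}}v|\le C(\delta+|P_{E_j}v|)$, and finally $|v|\le C\delta$. Thus every complete block contracts $|v|$ by a fixed factor less than one. Summing a geometric series proves the claim.

As a finite supremum of seminorms, $L_0$ is a seminorm. For $\omega\in\partial L_0(v)$,

$$L_0(v)-(a_i\cdot v)(\omega\cdot a_i)\le L_0(\Pi_iv)\le L_0(v)-|a_i\cdot v|.$$

This gives (5) for $d=a_i$. Since subgradients are bounded, a large multiple of $L_0$ satisfies (5) for all $d$ near $a_i$. □

A *chart* centered at $\bar x$ is a ball about $\bar x$ so small that the following hold near its closure, with $I=I(\bar x)$:

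- Assumption A holds, and the $\psi_i$ with $i\notin I$ do not vanish.
- Averages of $\nabla\Psi$ are uniformly invertible.
- $|G(x)a_i-G(\bar x)a_i|\le\varepsilon/2$, where $\varepsilon$ is given by Lemma 1 for $\bar G=G(\bar x)$.

All trajectories below stay in a compact set, which we cover by finitely many charts.

In a chart put $Q=\nabla\Psi^TG^{-1}\nabla\Psi$, so that $Qb_i=\mu_i\nabla\psi_i^T$ for $i\in I$. We have $\nabla\psi_i(x)(x-x')=\psi_i(x)-\psi_i(x')+O(|x-x'|^2)$. Monotonicity of $\operatorname{Sgn}$ and $\varphi$ therefore gives, for all $\sigma\ge0$,

$$(x-x')\cdot Q(x)(z-z')\le C|x-x'|^2\qquad(z\in F_\sigma(x),\ z'\in F_\sigma(x')).\tag{6}$$

By Gronwall's inequality, solutions of (3) are unique and depend continuously on $p$. Solutions of the smoothed equation are uniformly Lipschitz in time. Their limits as $\sigma\to0$ solve (3), so they converge uniformly to its solution.

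**Lemma 2** *If two solutions $x,x'$ of (3) stay in a chart on $[t_1,t_2]$, then*

$$\operatorname{Var}(x-x';[t_1,t_2])\le C\sum_{i\in I}|\psi_i(x(t_1))-\psi_i(x'(t_1))|+C(t_2-t_1)|x(t_1)-x'(t_1)|.\tag{7}$$

*Proof* By lower semicontinuity of the variation, it suffices to treat solutions of the smoothed equation. For $\Delta=\Psi(x)-\Psi(x')$,

$$\dot\Delta=-\sum_{i\in I}r_i\,G(x)a_i+O(|\Delta|),\qquad r_i=\mu_i(x)\big(\varphi(\psi_i(x)/\sigma)-\varphi(\psi_i(x')/\sigma)\big).$$

Each $r_i$ is a nonnegative multiple of $a_i\cdot\Delta$. For almost every $t$ we have $\frac d{dt}L(\Delta)=\omega\cdot\dot\Delta$ for all $\omega\in\partial L(\Delta)$. So (5) gives $\frac d{dt}L(\Delta)\le-\sum|r_i|+C|\Delta|$, and hence

$$\operatorname{Var}(\Delta;[t_1,t])\le CL(\Delta(t_1))+C\int_{t_1}^t|\Delta|.$$

Gronwall's inequality gives $|\Delta(t)|\le C|\Delta(t_1)|$. Finally, $\Delta$ is $x-x'$ multiplied by an average of $\nabla\Psi$, which is invertible and Lipschitz in time. This yields (7). □

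Iterating (7) over short intervals gives $\operatorname{Var}(x-x';[0,T])\le C|p-p'|$. In particular, $J$ is Lipschitz.

### 3.3 Exact sensitivities along a curve of initial values

Let $\gamma$ be a Lipschitz curve, and let $x(t,s)$ be the solution starting at $\gamma(s)$. This is a Lipschitz function on $\Omega=[0,T]\times[0,1]$. Put $z=\partial_tx$ and $w=\partial_sx$.

Applying (7) to time shifts shows that $z(\cdot,s)$ has uniformly bounded variation. For almost every $s$, the derivative $w(t,s)$ exists at all rational $t$ and at $T$, and (7) bounds its variation over these times. Taking limits along rationals defines $w^\pm(t,s)$. For each fixed $t$, dominated convergence in

$$x(t',s')-x(t',s)=\int_s^{s'}w(t',r)\,dr\qquad(t'\to t)$$

shows that $w^\pm(t,s)=\partial_sx(t,s)$ for almost every $s$. We use these BV representatives of $z$ and $w$.

If $v$ is $z(\cdot,s)$ or $w(\cdot,s)$, then (7) becomes

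$$\operatorname{Var}(v;(t_1,t_2))\le C\sum_{i\in I}|\nabla\psi_i(x(t_1,s))\,v^+(t_1)|+C(t_2-t_1).\tag{8}$$

Use a chart centered at $x(t,s)$ and let $t_1\uparrow t$. We find that if $v^-(t)$ is tangent, then

$$v^+(t)=v^-(t),\qquad \operatorname{Var}(v;(t,t'))\le C_t\,(t'-t)\quad\text{for $t'>t$ near $t$}.\tag{9}$$

Call a time $t\in(0,T)$ *transversal* if $z^-(t,s)$ is not tangent at $x(t,s)$.

**Proposition 1** *For almost every $s$, the following hold along $x(\cdot,s)$.*

*(a) The vectors $w(0)=w^+(0)$ and $w(T)=w^-(T)$ are tangent.*

*(b) There are at most countably many transversal times $t_j$. For each of them there is a number $\theta_j$ such that $w^-+\theta_jz^-=w^++\theta_jz^+$ at $t_j$, and this vector is tangent.*

*(c) At all other times in $(0,T)$, $w$ is continuous and tangent. Its derivative has no Cantor part.*

*(d) For almost every $t$ and every multiplier $y$ at time $t$,*

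$$\dot w-A(x,y)w\in\operatorname{span}\{b_i(x):|y_i|<1\}.$$

Part (a) follows by differentiating $\psi_i(x(0,\cdot))$ and $\psi_i(x(T,\cdot))$ on their zero sets. We prove the other parts in turn.

#### 3.3.1 Transversal times

At a transversal time $\tau$ there are an index $i$ and rationals $t_0<\tau$ and $c>0$ such that

$$\psi_i(x(\tau,s))=0,\qquad|\psi_i(x(t,s))|\ge c(\tau-t)\quad(t_0\le t\le\tau).$$

For fixed $(i,t_0,c)$, each $s$ has at most one such time $\tau(s)$. If $\tau(s)<\tau(s')$, then

$$c(\tau(s')-\tau(s))\le|\psi_i(x(\tau(s),s'))|\le C|s-s'|.$$

So $\tau$ extends to a Lipschitz function. Thus countably many Lipschitz graphs contain all transversal times.

Consider one graph, locally where $0<\tau<T$. For almost every small $\epsilon$ of either sign, the derivative of $s\mapsto x(\tau(s)+\epsilon,s)$ equals $w+\tau'z$ almost everywhere. Integrate in $s$ and let $\epsilon\to0^\pm$. This gives

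$$\frac d{ds}x(\tau(s),s)=w^\pm+\tau'(s)z^\pm\qquad\text{for almost every }s.$$

The derivative of each $\psi_l(x(\tau(s),s))$ vanishes almost everywhere on its zero set, so this vector is tangent. This proves (b), with $\theta_j=\tau'(s)$.

#### 3.3.2 Nontransversal times

These times may form a Cantor set or an interval. The next lemma treats all of them at once.

**Lemma 3** *Let $u\ge0$ be Lipschitz on a rectangle $[t_0,t_1]\times S$, with $t_0$ rational. For almost every $s\in S$ there is no $\tau\in(t_0,t_1)$ such that*

*(i) $u(\tau,s)=0$;*

*(ii) $\partial_su(t,s)\ge1$ for all rational $t\in[t_0,\tau)$;*

*(iii) $\partial_tu$ has essential limit zero at $(\tau,s)$.*

*Proof* Let $\Lambda$ be the Lipschitz constant and put $\underline u(t,s)=\min_{t_0\le t'\le t}u(t',s)$. For rational $t$, let $E_t$ be the set of $s$ such that $\partial_su(t',s)\ge1$ for all rational $t'\in[t_0,t]$.

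The function $\underline u(t,\cdot)$ is a uniform limit of minima of finitely many functions $u(t',\cdot)$. Their derivatives are at least $1$ almost everywhere on $E_t$, and they converge weakly. Hence

$$\partial_s\underline u(t,\cdot)\ge1\quad\text{almost everywhere on }E_t.\tag{10}$$

In particular, $\underline u(t,\cdot)>0$ almost everywhere on $E_t$. After discarding a null set of $s$, any $\tau$ satisfying (i) and (ii) is therefore the first zero $\tau(s)$ of $u(\cdot,s)$.

Let $E$ be the measurable set of $s$ for which this first zero lies in $(t_0,t_1)$ and satisfies (ii). Let $E^r$ consist of those $s\in E$ for which $[s,s+r]\subset S$ and

$$|[s,s']\setminus E|\le\frac{s'-s}{2(1+\Lambda)}\qquad(s<s'\le s+r).$$

By the density theorem, the sets $E^{1/j}$ cover almost all of $E$.

Take $s\in E^r$ and a rational $t\in[t_0,\tau(s))$. Every point of $E$ at which $\underline u(t,\cdot)>0$ belongs to $E_t$. As long as $\underline u(t,\cdot)$ stays positive on $[s,s')$ and $s'\le s+r$, (10) gives

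$$\underline u(t,s')-\underline u(t,s)\ge|[s,s']\cap E|-\Lambda|[s,s']\setminus E|\ge\tfrac12(s'-s).$$

Since $\underline u(t,s)>0$, the function stays positive on all of $[s,s+r]$. Letting $t\uparrow\tau(s)$ gives $\underline u(\tau(s),s')\ge\frac12(s'-s)$. Consequently, for $s'\in E\cap(s,s+r]$,

$$\tau(s')>\tau(s),\qquad u(\tau(s),s')-u(\tau(s'),s')\ge\tfrac12(s'-s).$$

The first inequality shows that $\tau$ is increasing on the intersection of $E^r$ with any interval of length $r$. If (iii) holds at $s$, the second shows that its right difference quotients at $s$ tend to infinity. A monotone function has a finite derivative almost everywhere, so this happens only on a null set. □

Let $t^*\in(0,T)$ be nontransversal for some $s^*\in(0,1)$. Use a chart centered at $x^*=x(t^*,s^*)$. By (9), $z(\cdot,s^*)$ is continuous at $t^*$, with a tangent value $z^*$.

We first show that $z$ is continuous at $(t^*,s^*)$ as a function of both variables. Given $\epsilon>0$, choose a small $\delta\le\epsilon$ such that $|z(t,s^*)-z^*|\le\epsilon$ for $|t-t^*|\le2\delta$. As $s\to s^*$, the functions $z(\cdot,s)$ converge to $z(\cdot,s^*)$ in $L^1$, because they are bounded in BV and their primitives converge. For $s$ near $s^*$ there is thus a time $t_1\in(t^*-2\delta,t^*-\delta)$ with $|z^+(t_1,s)-z^*|\le2\epsilon$. Since $z^*$ is tangent, (8) gives $|z(t,s)-z^*|\le C\epsilon$ for $|t-t^*|<\delta$.

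Next, let $y^*$ be a multiplier for $z^*$ at $x^*$, and let $y$ be a multiplier at a nearby $(t,s)$. Put $\mu_i^*=\mu_i(x^*)$. Continuity of $z$ and Assumption A give

$$\sum_{i\in I}\mu_i^*(y_i-y_i^*)\,a_i\to0\qquad\text{as }(t,s)\to(t^*,s^*).$$

Take the scalar product with the projection of $\Psi(x(t,s))$ onto the span of the $a_i$. The norm of this projection is at most $C\sum_I|\psi_i|$, and $y_i\psi_i=|\psi_i|$. Hence, near $(t^*,s^*)$ and for some $c>0$,

$$\sum_{i\in I}\mu_i^*y_i^*\,\psi_i(x(t,s))\ge c\sum_{i\in I}|\psi_i(x(t,s))|.\tag{11}$$

Suppose that $w^-(t^*,s^*)$ is not tangent. By (11), we can perturb the coefficients $\mu_i^*y_i^*$ to rational numbers $c_i$ so that $u=\sum_Ic_i\psi_i(x)$ is still nonnegative near $(t^*,s^*)$ and $\sum_Ic_i\nabla\psi_i(x^*)w^-\ne0$. Multiply $u$ by a positive integer, and reverse $s$ if necessary. Then $u$ satisfies (i)–(iii) at $(t^*,s^*)$, on a rectangle with rational corners. There are only countably many choices of coefficients, rectangle and orientation. By Lemma 3, $s^*$ belongs to a null set.

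For all other $s$, therefore, $w^-$ is tangent at every nontransversal time. By (9), $w$ is continuous there, and its variation function has a finite upper right derivative there. The singular continuous part of a monotone function is carried by the set where its derivative is infinite, by de la Vallée Poussin's theorem. That set is countable here, by (b). This proves (c).

#### 3.3.3 The linearized equation

The distributions $\partial_tz$ and $\partial_sz=\partial_tw$ are finite measures, so $z\in BV(\Omega)$. By slicing [1, Theorem 3.107], the absolutely continuous part of $\partial_sz$ has density $\dot w$.

Fix an index set $I_0$, signs $\epsilon_i$ for $i\notin I_0$, and a rational ball on which the vectors $b_i$, $i\in I_0$, have constant rank. On this ball let $\Pi(x)$ be the orthogonal projection onto the orthogonal complement of their span. It is a $C^1$ function of $x$. Where $x(t,s)$ lies in the ball, define the BV function

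$$R=\Pi(x)\Big(z-f(x)+\sum_{i\notin I_0}\epsilon_ib_i(x)\Big).$$

The density of $\partial_sR$ vanishes almost everywhere on $\{R=0\}$. Discard the exceptional sets for these countably many choices.

Given a multiplier $y$ at a remaining point, take $I_0=\{i:|y_i|<1\}$ and $\epsilon_i=y_i$ for the other indices. Since $I_0\subset I(x)$, Assumption A supplies a ball of constant rank. The bracket in $R$ equals $-\sum_{I_0}y_ib_i$, so $R=0$. Differentiating $\Pi b_i=0$ gives $(\partial_s\Pi)b_i=-\Pi\nabla b_i\,w$ for $i\in I_0$. The vanishing of the density of $\partial_sR$ therefore reads

$$\Pi\Big(\dot w-\nabla f\,w+\sum_iy_i\nabla b_i\,w\Big)=0.$$

This proves (d) and completes the proof of Proposition 1. □

## 4 Euler's methods and their adjoints

Take nodes $0=t_0<\dots<t_N=T$, with steps $h_k=t_{k+1}-t_k$ and $h=\max h_k$. The schemes are

$$x_{k+1}=x_k+h_kz_k,\qquad z_k\in F_\sigma(x_k^*),$$

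where $x_k^*=x_k$ for the explicit method and $x_k^*=x_{k+1}$ for the implicit method.

An implicit step exists by Kakutani's theorem. By (6), it is unique and Lipschitz in $x_k$ if $h\le h_0$, where $h_0>0$ is independent of $\sigma\ge0$. For $\sigma>0$, (6) also shows that $\mathrm{Id}-h_k\nabla F_\sigma$ is invertible, so the step is $C^1$ in $(x_k,h_k)$.

In the rest of this section $\sigma>0$. Let $y_k$, $\alpha_{ik}$ and $A_k$ be the quantities in (4) at $x_k^*$. The discrete adjoint satisfies

$$\lambda_k-\lambda_{k+1}=h_kA_k^T\lambda_k^*-\sum_i\rho_{ik}\nabla\psi_i(x_k^*)^T,\qquad\rho_{ik}=h_k\alpha_{ik}\,b_i(x_k^*)\cdot\lambda_k^*.\tag{12}$$

Here $\lambda_k^*=\lambda_{k+1}$ for the explicit method and $\lambda_k^*=\lambda_k$ for the implicit method. If $\lambda_N^T$ is the gradient of the cost with respect to $x_N$, then $\lambda_k^T$ is its gradient with respect to $x_k$. The *discrete Hamiltonian* is $H_k=\lambda_k\cdot z_k$.

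### 4.1 Uniform bounds

**Lemma 4** *There are $h_0,\kappa_0>0$ such that if $h\le h_0$, and also $h\le\kappa_0\sigma$ for the explicit method, then*

$$\sum_k\big(|z_{k+1}-z_k|+|y_{k+1}-y_k|\big)\le C,$$

$$\max_k|\lambda_k|+\sum_k|\lambda_{k+1}-\lambda_k|+\sum_{i,k}|\rho_{ik}|\le C|\lambda_N|.$$

*Proof* Divide the steps into a bounded number of blocks of duration at most $3h_0$. For small $h_0$, each block lies in one chart, together with its neighboring steps. On a block, consider a recurrence

$$v_j-v_{j-1}=-\sum_{i\in I}r_{ij}d_{ij}+e_j,\qquad|d_{ij}-\bar Ga_i|\le\varepsilon.\tag{13}$$

If $r_{ij}=\beta_{ij}\,a_i\cdot v_j$ with $\beta_{ij}\ge0$, then convexity of $L$ and (5) at $v_j$ give

$$L(v_j)+\sum_i|r_{ij}|\le L(v_{j-1})+C|e_j|.$$

Suppose instead that $r_{ij}=\beta_{ij}\,a_i\cdot v_{j-1}$ with $0\le\beta_{ij}\le C\kappa_0$. Replacing $v_{j-1}$ by $v_j$ in $r_{ij}$ makes an error of at most $C\kappa_0(\sum_i|r_{ij}|+|e_j|)$. For small $\kappa_0$, the same inequality then holds with a factor $\frac12$ before the sum. In both cases,

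$$\sum_{i,j}|r_{ij}|+\sum_j|v_j-v_{j-1}|\le C|v_{\rm start}|+C\sum_j|e_j|.\tag{14}$$

For the velocities, take $v_k=(\Psi(x_{k+1})-\Psi(x_k))/h_k$, which is $z_k$ multiplied by an average of $\nabla\Psi$. Then (13) holds with

$$r_{ik}=\mu_i(x_k^*)(y_{ik}-y_{i,k-1}),\qquad d_{ik}=G(x_k^*)a_i+O(h),\qquad e_k=O(h_{k-1}+h_k).$$

The difference $\psi_i(x_k^*)-\psi_i(x_{k-1}^*)$ equals $h_k\,a_i\cdot v_k$ for the implicit method and $h_{k-1}\,a_i\cdot v_{k-1}$ for the explicit method. So $r_{ik}$ has the required form, and (14) gives the first estimate.

For the adjoints, reverse time and take $v_j=G\nabla\Psi^{-T}\lambda_j$. Evaluate the matrix at the point paired with $\lambda_j$ in (12), or at $x_j$ if there is none. We have

$$b_i\cdot\lambda=\mu_i\,a_i\cdot G\nabla\Psi^{-T}\lambda,\qquad G\nabla\Psi^{-T}\nabla\psi_i^T=Ga_i.$$

So (12) takes the form (13), with $r=\rho_{ik}$, $\beta=h_k\alpha_{ik}\mu_i$ and $\sum|e_j|\le Ch_0\max|v_j|$. The terms with $i\notin I$ are included in $e_j$. For small $h_0$, this last term can be absorbed in (14). Iterating over the blocks proves the second estimate. □

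### 4.2 Limits of the adjoints

A *weak adjoint* along a solution $x$ of (3) is a BV function $\lambda$ for which there are a measurable multiplier $y$ and finite signed measures $\rho_i$, supported in $\{t:\psi_i(x(t))=0\}$, such that

$$d\lambda=-A(x,y)^T\lambda\,dt+\sum_i\nabla\psi_i(x)^Td\rho_i\quad\text{on }[0,T],\tag{15}$$

$$b_i(x)\cdot\lambda=0\quad\text{almost everywhere on }\{|y_i|<1\}.\tag{16}$$

At the endpoints we use the convention $\lambda^-(0)=\lambda(0)$ and $\lambda^+(T)=\lambda(T)$.

**Lemma 5** *Consider discretizations satisfying Lemma 4, with $h,\sigma\to0$, initial values tending to $p$, and bounded $\lambda_N$. The states converge uniformly to the solution $x$ starting at $p$. Along a subsequence there is a weak adjoint $\lambda$ such that $\lambda_0\to\lambda(0)$, $\lambda_N\to\lambda(T)$, and the step functions with values $\lambda_k$ and $H_k$ converge in $L^1$ to $\lambda$ and $\lambda\cdot\dot x$.*

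*Proof* By Lemma 4 and Helly's theorem, a subsequence of the step functions $y_k,z_k,\lambda_k,\lambda_k^*$ converges almost everywhere, the last two to the same limit. The limit state solves (3), with the limit $y$ as a multiplier. By uniqueness it is $x$.

The measures $\sum_k\rho_{ik}\delta_{t_k}$ are bounded, so a subsequence converges weakly. The limit $\rho_i$ has the stated support, because $\alpha_i\to0$ away from the surface $\psi_i=0$. Passing to the limit in (12) gives (15).

At a time where the limit satisfies $|y_i|<1$, the numbers $\psi_i(x_k^*)/\sigma$ eventually lie in a compact set on which $\varphi'>0$. Hence $\alpha_{ik}\to\infty$ there. Since $\sum_kh_k\alpha_{ik}|b_i\cdot\lambda_k^*|\le C$, Fatou's lemma gives (16). □

### 4.3 The error in the gradient

Weak adjoints are not unique, as the values $0$ and $1$ in Sect. 2 illustrate. The next identity locates all of the resulting error.

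**Proposition 2** *Let $s$ be such that the conclusions of Proposition 1 hold. Every weak adjoint along $x(\cdot,s)$ satisfies*

$$\lambda(0)\cdot w(0)-\lambda(T)\cdot w(T)=\sum_j\theta_j\,[\lambda\cdot z](t_j).\tag{17}$$

*The sum of the absolute values of the terms is at most $\operatorname{Var}(\lambda\cdot w)$.*

*Proof* We compute the three parts of the derivative of the BV function $\lambda\cdot w$.

By (b) and (c), $w$ is tangent outside a countable set. It therefore annihilates the nonatomic part of $\sum_i\nabla\psi_i^Td\rho_i$. The absolutely continuous part thus has density $\lambda\cdot(\dot w-A(x,y)w)$, which vanishes by (d) and (16). The Cantor part vanishes by the same observation and (c).

By (15), every jump $[\lambda]$ is orthogonal to the tangent vectors. So (a) and (c) show that $\lambda\cdot w$ can jump only at transversal times. At $t_j$, write $w^\pm=\xi-\theta_jz^\pm$ with $\xi$ tangent, as in (b). Then

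$$[\lambda\cdot w]=[\lambda]\cdot\xi-\theta_j[\lambda\cdot z]=-\theta_j[\lambda\cdot z].$$

Summing the jumps gives (17). □

With several stages, we apply Proposition 1 on each stage to the curve of states at its start. The identities (17) then telescope. For almost every $s$ we obtain

$$\lambda(0)\cdot\gamma'(s)-(J\circ\gamma)'(s)=\sum_{\rm stages}\sum_j\theta_j\,[\lambda\cdot z](t_j),\tag{18}$$

whenever the weak adjoints match at the ends of the stages and have final value $\nabla g(x(T,s))^T$. The exceptional set of $s$ and the numbers $t_j,\theta_j$ do not depend on the discretization.

## 5 Convergence of the gradients when $h=o(\sigma)$

**Theorem 1** *Let Assumption A hold. Let $J_\nu$ be the cost computed by the explicit Euler method for $F_{\sigma_\nu}$, on any grid that contains the ends of the stages and has maximal step $h_\nu$. If $\sigma_\nu\to0$ and $h_\nu/\sigma_\nu\to0$, then the sequence $J_\nu$ is gradient consistent with $J$ on $P$. In particular, $\nabla J_\nu(p)\to\nabla J(p)$ for almost every $p$.*

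*Proof* The functions $J_\nu$ are uniformly Lipschitz for large $\nu$, by Lemma 4. We show that on each stage

$$\sum_k|H_{k+1}-H_k|\le Ch/\sigma.\tag{19}$$

Put $u_{ik}=\psi_i(x_k)/\sigma$ and

$$R_{ik}=\varphi(u_{i,k+1})-\varphi(u_{ik})-\varphi'(u_{ik})(u_{i,k+1}-u_{ik}).$$

The adjoint equation and Taylor expansion of $f,b_i,\psi_i$ give

$$\begin{aligned}H_{k+1}-H_k&=\lambda_{k+1}\cdot\big(z_{k+1}-z_k-h_k\nabla F_\sigma(x_k)z_k\big)\\&=-\sum_i(\lambda_{k+1}\cdot b_i(x_k))R_{ik}+O\big(h_k^2/\sigma+h_k|y_{k+1}-y_k|\big).\end{aligned}$$

By Lemma 4, the last terms sum to $O(h/\sigma)$.

Fix $i$, and define

$$\Phi_k=\int_{-\infty}^{u_{ik}}|\varphi''|,\qquad\zeta_k=\frac{\psi_i(x_{k+1})-\psi_i(x_k)}{h_k}.$$

The numbers $\zeta_k$, $u_{i,k+1}-u_{ik}$ and $\Phi_{k+1}-\Phi_k$ cannot have opposite signs. Therefore

$$|R_{ik}|\le(u_{i,k+1}-u_{ik})(\Phi_{k+1}-\Phi_k)\le\frac h\sigma\,\zeta_k(\Phi_{k+1}-\Phi_k).$$

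The $\Phi_k$ are bounded. The $\zeta_k$ are bounded, and have bounded variation by Lemma 4. Summation by parts gives $\sum_k|R_{ik}|\le Ch/\sigma$, which proves (19).

Now fix a curve $\gamma$, a value $s$ for which (18) holds, and $d\in D(\gamma(s))$. By Lemma 5, $d=\lambda(0)$ for weak adjoints as in (18). By (19), $\lambda\cdot z$ is constant on each stage. The right-hand side of (18) therefore vanishes, which is (2). □

*Remark 1* The exceptional set enters only through Proposition 1. Consider a trajectory as in [14] that starts off the surface, meets it transversally before time $T$, and then crosses or is strictly trapped. Its classical sensitivity in any direction has properties (a)–(d), by the formulas of [14, Sect. 3.3]. Convergence thus holds at *every* such initial value. For the smoothing functions of Sect. 3.1, this confirms that $o(\sigma^2)$ can be replaced by $o(\sigma)$ in the gradient convergence of [14, Theorem 3].

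## 6 Convergence of the gradients on random grids

By a fixed subdivision, we may assume that every stage has length at most $h_0$. On each stage draw $N-1$ uniformly distributed nodes, all independently. Apply the implicit Euler method on the resulting grid. Let $J_{N,\sigma}$ be the computed cost, and put $\bar J_{N,\sigma}=\mathbb E\,J_{N,\sigma}$.

**Theorem 2** *Let Assumption A hold, and let the stages have length at most $h_0$. If $N_\nu\to\infty$ and $0\le\sigma_\nu\to0$, then the sequence $\bar J_{N_\nu,\sigma_\nu}$ is gradient consistent with $J$ on $P$. In particular,*

$$\mathbb E\,\nabla J_{N_\nu,\sigma_\nu}(p)\to\nabla J(p)\qquad\text{for almost every }p.$$

*The gradients $\nabla J_{N,\sigma}$, where they exist, are bounded uniformly in $N$, $\sigma$ and the grid.*

The proof has three parts: an exact conservation law, the limit for $\sigma_\nu>0$, and the removal of the smoothing.

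### 6.1 Conservation of the Hamiltonian in the mean

That variation of the nodes produces an energy equation is familiar from variational integrators [8]. For random nodes this equation holds exactly in the mean, without being imposed.

**Lemma 6** *For $\sigma>0$, the expectation $\mathbb E H_k$ is independent of $k$ on each stage.*

*Proof* Differentiating one implicit step with respect to its length gives

$$\frac{\partial J_{N,\sigma}}{\partial h_k}=\lambda_{k+1}\cdot\big(\mathrm{Id}-h_k\nabla F_\sigma(x_{k+1})\big)^{-1}z_k=H_k.$$

Hence $\partial J_{N,\sigma}/\partial t_{k+1}=H_k-H_{k+1}$. Given all the other ordered nodes, $t_{k+1}$ is uniformly distributed on $(t_k,t_{k+2})$. A step of length zero is the identity, so the cost has the same value at both ends of this interval. The conditional expectation of $H_k-H_{k+1}$ is therefore zero. □

### 6.2 Passage to the limit

Suppose that $\sigma_\nu>0$. The gradients are uniformly bounded by Lemma 4, so $\nabla\bar J_{N,\sigma}=\mathbb E\,\lambda_0^T$. Fix $\gamma$, a value $s$ for which (18) holds, and $p_\nu\to\gamma(s)$.

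Let $Y_\nu$ list, for every stage, the vectors $\lambda_0,\lambda_N$ and the step functions with values $\lambda_k$ and $H_k$. Give the functions the $L^1$ topology. By Lemma 4, $Y_\nu$ takes values in a compact metric space. Every subsequence therefore has a further subsequence along which the laws converge.

Let $\mathcal W$ be the closed set of accumulation points of $Y_\nu$ along deterministic sequences of grids with $h\to0$. By Lemma 5, its points come from weak adjoints as in (18), with Hamiltonian $\lambda\cdot z$. On each stage, again written $[0,T]$, the Glivenko–Cantelli theorem gives

$$\delta_N:=\max_k|t_k-kT/N|\to0\quad\text{in probability}.$$

In particular, $h\to0$ in probability. By compactness, $\operatorname{dist}(Y_\nu,\mathcal W)\to0$ in probability. Every limit law is thus carried by $\mathcal W$.

Moving the break points of the step function $H_k$ from $t_k$ to $kT/N$ changes it by at most $C\delta_N$ in $L^1$. After this change its expectation is constant in time, by Lemma 6. Under a limit law, therefore, $\mathbb E(\lambda\cdot z)$ is almost everywhere constant on each stage. Dominated convergence gives

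$$\mathbb E\,[\lambda\cdot z](t_j)=0\qquad\text{for every }j.$$

Now take expectations in (18). The numbers $t_j,\theta_j$ are deterministic, and the sum of absolute values is uniformly bounded by Proposition 2. We obtain $\mathbb E\,\lambda(0)\cdot\gamma'(s)=(J\circ\gamma)'(s)$. Since this holds for every limit law,

$$\nabla\bar J_{N_\nu,\sigma_\nu}(p_\nu)\,\gamma'(s)\to(J\circ\gamma)'(s).\tag{20}$$

### 6.3 Removing the smoothing

The sequences in (20) were arbitrary. So for every $\epsilon>0$ there is $\delta>0$ such that

$$\big|\nabla\bar J_{N,\sigma}(p)\,\gamma'(s)-(J\circ\gamma)'(s)\big|\le\epsilon\tag{21}$$

whenever $|p-\gamma(s)|<\delta$, $N>1/\delta$ and $0<\sigma<\delta$.

On a fixed grid, the implicit steps converge as $\sigma\to0$ to the unique steps for $F$. Hence $J_{N,\sigma}\to J_{N,0}$ and $\bar J_{N,\sigma}\to\bar J_{N,0}$, and the Lipschitz bounds persist. Integrate (21) along segments in the direction $\gamma'(s)$ and let $\sigma\to0$. The difference quotients of $\bar J_{N,0}$ in this direction then obey the same bound near $\gamma(s)$. By the definition of Clarke's generalized gradient, so does $d\cdot\gamma'(s)$ for every $d\in\partial\bar J_{N,0}(p)$. This proves gradient consistency.

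Finally, by the theorems of Rademacher and Fubini, for almost every $p$ the function $J_{N,0}$ is almost surely differentiable at $p$. At such points, dominated convergence gives $\mathbb E\,\nabla J_{N,0}(p)=\nabla\bar J_{N,0}(p)\in\partial\bar J_{N,0}(p)$. This completes the proof of Theorem 2. □

### 6.4 Convergence of stationary points

Let $K\subset P$ be compact and convex, with normal cones $\mathcal N_K$. Let $J_\nu$ be the costs of Theorem 1 or the expected costs of Theorem 2, and let $D$ be their limit map from Definition 1. Put

$$Z=\{p\in K:0\in D(p)+\mathcal N_K(p)\}.$$

**Corollary 1** *If $p_\nu\in K$ and $\operatorname{dist}(0,\partial J_\nu(p_\nu)+\mathcal N_K(p_\nu))\to0$, then every accumulation point of $p_\nu$ lies in $Z$. The set $Z$ is closed and contains every local minimizer of $J$ on $K$. The cost $J$ is constant along every Lipschitz curve in $Z$, and $\nabla J=0$ almost everywhere on $Z\cap\operatorname{int}K$.*

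*Proof* The first claim and the closedness of $Z$ follow because $D$ is bounded and both $D$ and $\mathcal N_K$ have closed graphs.

Let $p$ be a local minimizer. Since $J_\nu\to J$ uniformly on $K$, minimizers of $J_\nu+|\cdot-p|^2$ over a small closed neighborhood of $p$ in $K$ converge to $p$. They satisfy the hypothesis of the first claim, so $p\in Z$.

If $\gamma$ is a Lipschitz curve in $Z$, then $\gamma'(s)$ is orthogonal to $\mathcal N_K(\gamma(s))$ for almost every $s$. So (2) gives $(J\circ\gamma)'=0$ almost everywhere. The last claim holds because $D=\{\nabla J\}$ almost everywhere. □

In particular, discrete local minima cannot accumulate on an interval where $J$ is not constant, as they can for the unsmoothed fixed-grid method in [14].

## 7 Conclusions

Under Assumption A, the gradient can be computed at almost every parameter without knowing anything about the switching pattern. Stability and complementarity leave only one possible error, the jumps of the Hamiltonian in (18). Taking $h=o(\sigma)$ removes these jumps directly. Uniformly distributed nodes remove them in the mean, with neither smoothing nor event detection. As a by-product, the exact cost has a conservative gradient, which extends a conclusion of [11] to this class of discontinuous equations.

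We have obtained no rate of convergence. In Theorem 2 a single sampled gradient need not converge, although its variance is bounded. Corollary 1 concerns a fixed number of control parameters, and does not assert Clarke stationarity at the exceptional points. Circular friction cones, impacts, and normal loads that vanish or depend on the friction forces lie outside Assumption A.

## References

1. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press, Oxford (2000)
2. Bolte, J., Pauwels, E.: Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math. Program. **188**, 19–51 (2021)
3. Brokate, M., Christof, C.: Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets. arXiv:2503.17740 (2025)
4. Burden, S.A., Sastry, S.S., Koditschek, D.E., Revzen, S.: Event-selected vector field discontinuities yield piecewise-differentiable flows. SIAM J. Appl. Dyn. Syst. **15**, 1227–1267 (2016)
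5. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
6. Dupuis, P., Ishii, H.: On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. Stochastics Stochastics Rep. **35**, 31–62 (1991)
7. Güntürk, C.S., Thao, N.T.: Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516 (2019)
8. Kane, C., Marsden, J.E., Ortiz, M.: Symplectic-energy-momentum preserving variational integrators. J. Math. Phys. **40**, 3353–3371 (1999)
9. Krejčí, P., Vladimirov, A.: Lipschitz continuity of polyhedral Skorokhod maps. Z. Anal. Anwend. **20**, 817–844 (2001)
10. Lions, P.-L., Seeger, B.: Transport equations and flows with one-sided Lipschitz velocity fields. arXiv:2306.13288 (2023)
11. Marx, S., Pauwels, E.: Path differentiability of ODE flows. J. Differ. Equ. **338**, 321–351 (2022)
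12. Nurkanović, A., Sperl, M., Albrecht, S., Diehl, M.: Finite elements with switch detection for direct optimal control of nonsmooth systems. Numer. Math. **156**, 1115–1162 (2024)
13. Shu, L., et al.: Same physics, different gradients: a state-of-the-art report on differentiable physics simulation. arXiv:2611.12162 (2026)
14. Stewart, D.E., Anitescu, M.: Optimal control of systems with discontinuous differential equations. Numer. Math. **114**, 653–695 (2010)
15. Suh, H.J.T., Pang, T., Tedrake, R.: Bundled gradients through contact via randomized smoothing. arXiv:2109.05143 (2021)
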